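\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zm}{\zeta_{\min}}

\title{A First-Moment Proof of Bayesian Model Selection Consistency
for High Dimensional Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Womack studied variable selection in Gaussian regression with a
modified Zellner--Siow prior on the coefficients and a Poisson prior on the
model size. Their main theorem says that the posterior probability of a true
model with $n/\log n$ predictors tends to one. We give a short, elementary
proof under the same assumptions, with the same signal constant and the stated
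probability bound. Each wrong model is compared with one model that contains it
or is contained in it. A single estimate for nested Bayes factors then reduces
the theorem to the volume of a ball and the Laplace transform of a chi-square
variable. The only tail bounds used are those of Markov and Chebyshev. The proof
also shows that the expected posterior mass of the wrong models is
$O((\log n)^{-1/3})$.
\end{abstract}

\section{Introduction}

Let a response $y\in\mathbb{R}^n$ and a fixed design $X=(x_1,\dots,x_p)$ be
related by
\begin{equation}\label{eq:model}
y=\alpha\one+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n).
\end{equation}
Every set $A$ of predictors, together with the intercept, defines a model
$M_A$. The true model is $M_T$, where $T=\{j:\beta_j\neq0\}$. Both $p$ and $|T|$
increase with $n$, and the question is whether the posterior probability of
$M_T$ tends to one.

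The answer depends on two priors. For the coefficients, mixtures of $g$-priors
go back to Zellner and Siow \cite{ZS}, and Liang et al.\ \cite{Liang} studied
their consistency in fixed dimension. Maruyama and George \cite{MG} obtained
Bayes factors in closed form by mixing with a beta-prime law. For the models,
the priors in \cite{CSV,YWJ} charge a power of $p$ for each increase in size.
The Poisson prior of Womack, Taylor-Rodr\'iguez and Fuentes \cite{WTF} instead
makes a charge that depends on the current size.

Yang and Womack \cite[Theorem 1]{YW} combined the beta-prime and Poisson priors
and stated consistency for $|T|=n/\log n$. Their argument, the only earlier one
we know for this theorem, treats three classes of models and uses Gaussian
concentration of measure. Here we prove the theorem by one truncated first
moment.

Several of our ingredients are known. Summing the expectations of posterior
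model probabilities is the approach of Rossell \cite{Rossell}, who applies it to
priors with a preset dispersion by integrating chi-square and $F$ tail bounds.
The auxiliary model $M_{A\cup T}$ and the eigenvalue bound on the noncentrality
appear in \cite{Rossell,YW}. Comparing a model with a better one, which need not
be $M_T$, is in the spirit of the paths of Yang, Wainwright and Jordan
\cite{YWJ}. Truncating a likelihood ratio before taking moments is a classical
device, and Lemma~\ref{lem:q} is an elementary case of the idea behind Sudakov's
minoration \cite{Vershynin}. Every estimate that we need from these sources is
proved below.

Section 2 gives the priors, the assumptions and the theorem. Section 3 compares
the two proofs, and Section 4 concludes. The complete proof is in Section 5.

\subsection{Notation}

Put $F=\{1,\dots,p\}$, $t=|T|$, $q=p-t$ and $L=\log n$. Let $H_A$ be the
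orthogonal projection onto the span of $\one$ and $\{x_j:j\in A\}$, and let
$S_A=\|(I-H_A)y\|^2$. The subscript $0$ refers to $A=\emptyset$, so
$1-R_A^2=S_A/S_0$. Posterior probabilities are written $\Pr(\cdot\mid y)$, while
$\P$ and $\E$ refer to \eqref{eq:model}. We write $\E[W;G]$ for the expectation
of $W$ times the indicator of the event $G$.

Throughout, $n$ is sufficiently large and $C$ is a positive constant that may
change from line to line. No constant, and no threshold on $n$, depends on the
models being compared.

\section{Main results}

\subsection{Coefficient prior \& the Bayes factor}

Let $m_A=(n-|A|-2)/2$. Under $M_A$ the priors are
\[
\pi(\alpha,\sigma^2)\propto\sigma^{-2},\qquad
\beta_A\mid\sigma^2,\omega\sim
N\Big(0,\frac{\sigma^2}{\omega}(X_A'X_A)^{-1}\Big),\qquad
\omega\sim\text{Beta-prime}\big(\tfrac12,m_A\big).
\]
The Bayes factor against the null model is a beta integral \cite{MG,YW}:
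\begin{equation}\label{eq:BF}
BF_{A:0}
=\int_0^\infty\frac{\omega^{(|A|-1)/2}\,(\omega+S_A/S_0)^{-(n-1)/2}}
{\mathrm{B}(\frac12,m_A)}\,d\omega
=\frac{\gamma(|A|)}{\gamma(0)}\Big(\frac{S_0}{S_A}\Big)^{m_A},
\end{equation}
where $\gamma(a)=\Gamma(\frac{a+1}{2})\Gamma(\frac{n-a-1}{2})$. In general
$BF_{A:B}=BF_{A:0}/BF_{B:0}$.

\begin{remark}
The formula in \cite{YW} has $|A|$ where we have $|A|+1$. The two agree when the
dimension there counts the intercept, as it must for the formula to be finite at
the null model. For the other models this shift affects none of our estimates.
\end{remark}

\subsection{Model prior}

The model size has a Poisson law with fixed rate $\lambda>0$, truncated at $p$,
and models of equal size are equally likely. Thus
\begin{equation}\label{eq:prior}
\pi(M_A)\propto\lambda^{|A|}(p-|A|)!,\qquad
\frac{\Pr(M_A\mid y)}{\Pr(M_B\mid y)}=\frac{\pi(M_A)}{\pi(M_B)}\,BF_{A:B}.
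\end{equation}

\subsection{Assumptions}

These are the four assumptions of \cite{YW}. As usual for $g$-priors with an
intercept, standardized columns are understood to be centered.

\begin{assumption}[Design]\label{as:design}\leavevmode
\begin{itemize}
\item[(i)] The columns of $X$ are standardized, with $\|x_j\|^2=n$.
\item[(ii)] For a constant $\zm>0$, all eigenvalues of the matrices
$X_A'X_A/n$ are at least $\zm$.
\item[(iii)] For $Z\sim N(0,I_n)$,
\[
\E\max_{T\subseteq B\subseteq F}\ \max_{j\in F\setminus B}
\frac{|\langle(I-H_B)x_j,Z\rangle|}{\sqrt n}
\le\frac12\sqrt{\frac{\zm}{2}\log\log n}.
\]
\end{itemize}
\end{assumption}

\begin{assumption}[Mean]\label{as:mean}
$\|X\beta\|^2/(n\sigma^2)\to C_1\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
$p/n\to f<1$.
\end{assumption}

\begin{assumption}[Signal]\label{as:signal}
$C_2/t\le\min_{j\in T}\beta_j^2/\sigma^2\le C_3/t$ for positive constants $C_2$
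and $C_3$.
\end{assumption}

We use parts (i) and (ii) of Assumption~\ref{as:design} only through
\begin{equation}\label{eq:eigen}
\|(I-H_A)Xu\|^2\ge n\zm\sum_{j\notin A}u_j^2
\qquad(A\subseteq F,\ u\in\mathbb{R}^p).
\end{equation}
This holds because $(I-H_A)Xu=X\tilde u$ for a vector $\tilde u$ that agrees
with $u$ outside $A$. It holds equally for uncentered columns if the intercept
is counted as a column in (ii).

\subsection{Result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:design}--\ref{as:signal} hold, with $|T|\sim n/\log n$
and $C_2>10/\zm$. Then
\begin{equation}\label{eq:main}
\E\big[1-\Pr(M_T\mid y)\big]=O\big((\log n)^{-1/3}\big).
\end{equation}
In particular, for all large $n$, with probability at least $1-(\log n)^{-1/4}$,
\[
\Pr(M_T\mid y)\ge1-(\log n)^{-1/13}.
\]
\end{theorem}
\begin{proof}
The proof is given in Section 5.
\end{proof}

The second assertion is Theorem 1 of \cite{YW}, with an explicit rate for the
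convergence of $\Pr(M_T\mid y)$ to one.

\begin{remark}
Part (iii) of Assumption~\ref{as:design} is a version of the sparse projection
condition of \cite{YWJ}, with $\log\log n$ in place of $\log p$. This makes it
restrictive: by Lemma~\ref{lem:q} it allows at most $(\log n)^{1/4+o(1)}$
inactive predictors, so $f=0$ in the theorem. The restriction follows from the
original hypotheses and is not an addition to them. The hypotheses can be met,
for example by orthogonal standardized columns with any fixed $q\ge1$ and
$\beta_j^2=11\sigma^2/t$ for $j\in T$.
\end{remark}

\section{Comparison with the original proof}

The proof in \cite{YW} compares every model with $M_T$. After five lemmas, it
makes separate calculations for smaller models, for larger models that omit a
true predictor, and for overfitted models. For the last class it splits
$H_A-H_T$ into rank-one projections, shows that the maximum in
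Assumption~\ref{as:design}(iii) is Lipschitz, and applies Gaussian
concentration.

Two changes remove most of this work. First, a posterior probability is at most
its ratio to \emph{any} other posterior probability. A model $M_A$ that omits a
true predictor can therefore be compared with $M_{A\cup T}$ alone. Its size plays
no role, and no non-nested Bayes factor occurs. Second, the random part of an
overfitted Bayes factor is essentially $e^{D/2}$ with $D\sim\chi^2_k$. Its mean
is infinite, as noted in \cite[Section 3]{YW}, because $e^{D/2}$ cancels the
Gaussian density. For the same reason its truncated mean is just a constant
times the volume of a ball.

Taking expectations also settles three points that the original argument leaves
open.
\begin{itemize}
\item Random sums of squares are replaced there by their limits before summing
over exponentially many models. This calls for a uniformity argument, which
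linearity of expectation makes unnecessary.
\item The bound there on $(1-R_T^2)/(1-R_A^2)$ needs a noncentrality of at most
$n-t$, whereas that of the null model exceeds $10n$. The cap at $9n$ in
Lemma~\ref{lem:nested} covers the whole range.
\item The failure probability reached there is $(\log n)^{-\zm/16}$. Since
$\zm\le1$, this is larger than the stated $(\log n)^{-1/4}$, which we obtain
from \eqref{eq:main}.
\end{itemize}

\section{Conclusion}

The consistency theorem of Yang and Womack follows from one estimate for nested
Bayes factors and two Gaussian integrals. On the truncation event, models that
omit a true predictor have polynomially small expected mass, and the overfitted
models account for the logarithmic rate. The projection condition is used only
to count the inactive predictors.

\section{Appendix}

We work under the hypotheses of Theorem~\ref{thm:main}. Rescaling $y$ does not
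change \eqref{eq:BF}, so we take $\sigma=1$.

\subsection{Lemmas}

\begin{lemma}\label{lem:q}
$q\le L^{1/4+o(1)}$. In particular, $p\sim n/L$.
\end{lemma}
\begin{proof}
Suppose $q\ge1$. Add the inactive predictors to $T$ one at a time, and let $v_i$
be the residual of the $i$th on the model that precedes it. The $v_i$ are
orthogonal, and $\|v_i\|^2\ge n\zm$ by \eqref{eq:eigen}. So the variables
$g_i=\langle v_i,Z\rangle/\|v_i\|$ are independent standard normals, and
Assumption~\ref{as:design}(iii) gives $\E\max_i|g_i|\le s/2$ with
$s=\sqrt{(\log L)/2}$. Let $\phi$ be the standard normal density. By Markov's
inequality,
\[
\tfrac12\le\P\big(\max_i|g_i|\le s\big)\le\big(1-\phi(s+1)\big)^q
\le e^{-q\phi(s+1)}.
\]
Hence $q\le1/\phi(s+1)=L^{1/4+o(1)}$.
\end{proof}

We truncate to the event
\[
G=\big\{\,|S_F-n|\le 2n/L,\quad S_T-S_F\le L^{1/3},\quad S_0\le nL\,\big\}.
\]
Here $S_F\sim\chi^2_{n-p-1}$ and $S_T-S_F\sim\chi^2_q$, while
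$\E S_0\le n+\|X\beta\|^2=O(n)$. Lemma~\ref{lem:q}, with Chebyshev's inequality
for the first two conditions and Markov's for the third, gives
\begin{equation}\label{eq:G}
\P(G^c)\le\frac{CL^2}{n}+\frac{2q}{(L^{1/3}-q)^2}+\frac CL=O(L^{-1/3}).
\end{equation}

\begin{lemma}\label{lem:nested}
Let $A\subsetneq B$ and $T\subseteq B$. Put $k=|B\setminus A|$ and $D=S_A-S_B$.
On $G$,
\[
(CL)^{-k}\,e^{\min(D,9n)/8}\ \le\ BF_{B:A}\ \le\ (C/L)^{k/2}\,e^{D/2+CD/L}.
\]
\end{lemma}
\begin{proof}
Let $b=|B|$, so that $b\sim n/L$. By \eqref{eq:BF},
\[
BF_{B:A}=\frac{\gamma(b)}{\gamma(b-k)}\cdot\Big(\frac{S_A}{S_0}\Big)^{k/2}
\cdot\Big(1+\frac{D}{S_B}\Big)^{m_B}.
\]
Stirling's formula gives $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for
$x\ge\frac12$, so $\gamma(a)/\gamma(a-1)\asymp\sqrt{a/n}$ for $1\le a\le p$.
Since $(b/e)^k\le b!/(b-k)!\le b^k$, the first factor lies between $(CL)^{-k/2}$
and $(C/L)^{k/2}$. The second lies between $(2L)^{-k/2}$ and $1$, because
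$n/2\le S_F\le S_A\le S_0\le nL$.

For the third factor, $S_F\le S_B\le S_T$ shows that $S_B=n(1+O(1/L))$ on $G$.
Also $2m_B=n(1+O(1/L))$. The logarithm is concave and increasing, so
\[
\frac{\log10}{9}\min(x,9)\le\log(1+x)\le x\qquad(x\ge0).
\]
Take $x=D/S_B$ and multiply by $m_B$. As $(\log10)/18>1/8$, the logarithm of the
third factor lies between $\min(D,9n)/8$ and $D/2+CD/L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:prior}, for any two models,
\begin{equation}\label{eq:compare}
\Pr(M_A\mid y)\le\frac{\pi(M_A)}{\pi(M_B)}\,BF_{A:B}.
\end{equation}

\subsubsection{Models that omit a true predictor}

Let $k=|T\setminus A|\ge1$ and $B=A\cup T$. Then $D=S_A-S_B=\|(H_B-H_A)y\|^2$ is
chi-square with $k$ degrees of freedom and noncentrality
\[
\Delta=\|(I-H_A)X\beta\|^2\ge\zm C_2\,kn/t,
\]
by \eqref{eq:eigen} and Assumption~\ref{as:signal}. Its Laplace transform gives
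$\E e^{-D/8}=(4/5)^{k/2}e^{-\Delta/10}$. Fix $\delta>0$ with
$1+\delta<\min(\zm C_2/10,\,9/8)$. Since $n\ge kn/t$ and $n/t\sim L$, the lower
bound of Lemma~\ref{lem:nested} yields
\[
\E[BF_{A:B};G]\le(CL)^k\big(e^{-\Delta/10}+e^{-9n/8}\big)\le n^{-(1+\delta)k}.
\]
There are $2^q\binom tk$ sets $A$ with a given $k$, and for each of them
\[
\frac{\pi(M_A)}{\pi(M_B)}\le\frac{(q+1)\cdots(q+k)}{\lambda^k}
\le k!\,\Big(\frac{q+1}{\lambda}\Big)^k.
\]
As $q=o(L)$, these prior ratios total at most
$2^q(t(q+1)/\lambda)^k\le2^qn^k$, and $2^q=n^{o(1)}$. So \eqref{eq:compare}
gives
\begin{equation}\label{eq:under}
\sum_{A\not\supseteq T}\E[\Pr(M_A\mid y);G]\le2^q\sum_{k\ge1}n^{-\delta k}
=n^{-\delta+o(1)}.
\end{equation}

\subsubsection{Overfitted models}

Let $B\supsetneq T$ and $k=|B\setminus T|$. Now $D=S_T-S_B\sim\chi^2_k$, and
$D\le S_T-S_F\le L^{1/3}$ on $G$. Write $D$ as the squared norm of a standard
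normal vector in $\mathbb{R}^k$. Enclosing a ball in a cube, we get
\[
\E[e^{D/2};G]\le\int_{\|z\|\le L^{1/6}}e^{\|z\|^2/2}\,
\frac{e^{-\|z\|^2/2}}{(2\pi)^{k/2}}\,dz
\le\Big(\frac{2L^{1/6}}{\sqrt{2\pi}}\Big)^k\le L^{k/6}.
\]
Since $D/L\le1$ on $G$, the upper bound of Lemma~\ref{lem:nested} yields
$\E[BF_{B:T};G]\le(CL^{-1/3})^k$. For a given $k$, the ratios
$\pi(M_B)/\pi(M_T)$ total $\binom qk\lambda^k(q-k)!/q!=\lambda^k/k!$. So
\eqref{eq:compare} gives
\begin{equation}\label{eq:over}
\sum_{B\supsetneq T}\E[\Pr(M_B\mid y);G]
\le\sum_{k\ge1}\frac{(C\lambda L^{-1/3})^k}{k!}=O(L^{-1/3}).
\end{equation}

Adding \eqref{eq:G}, \eqref{eq:under} and \eqref{eq:over} proves
\eqref{eq:main}. Finally, by Markov's inequality,
\[
\P\big(1-\Pr(M_T\mid y)>L^{-1/13}\big)\le CL^{-10/39}\le L^{-1/4}
\]
for all large $n$. \qed

\end{document}
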